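# Learning to Reposition Inventory under First-Come-First-Served Demand: Near-Minimax Regret $T^{\frac{n-3}{n-2}}$ on $n\ge 4$ Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online repositioning of a fixed fleet over $n$ locations under unknown, i.i.d., censored demand. Jiang, Jiang and Shen (2026) use Lipschitz bandits to obtain regret $\widetilde O(T^{\frac n{n+1}})$ against the best base-stock policy, and they state a matching lower bound. We determine how far this rate can be improved when customers are served in order of arrival and the operator sees the ordered log of served trips. This model contains theirs. For fixed $n$ and arbitrary nonnegative linear costs, we achieve regret $\widetilde O(\sqrt T)$ for $n\le4$ and $O(T^{\frac{n-3}{n-2}}(\log T)^{\frac1{n-2}})$ for $n\ge5$. In particular, their lower bound is false. Our main result is that the new rates are optimal in the first-come-first-served model up to logarithms, for all uniform positive costs under which a lost sale costs more than a repositioning move. For $n\ge5$, this holds even when the arrival order is the only thing to be learned. For $N$ indivisible vehicles and $n\ge5$, the corresponding rate is $\min\{N^{\frac{n-4}2}\sqrt T,\,T^{\frac{n-3}{n-2}}\}$.

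## 1 INTRODUCTION

A vehicle-sharing operator decides every night where to park its fleet. The next day, vehicles go to the customers who arrive first. The operator records their trips and learns nothing about the customers who found a location empty. A basic question is whether learning from such data becomes slower as the network grows.

Jiang et al. (2026) treat each base-stock level as an arm of a Lipschitz bandit. Their algorithm `LipBR` has regret $O(T^{\frac n{n+1}}(\log T)^{\frac1{n+1}})$, and they state that this exponent is optimal. Their model rations vehicles *proportionally*: served and lost customers have exactly the same mix of destinations. The properties behind their upper bound do not need this assumption. We therefore study the *ordered* model, in which destinations may vary along the queue.

Finding the optimal rate raises three difficulties. First, the long-run cost need not be convex, and the fleet may be too small to uncensor all locations at once. Second, trip data reveal much more than a bandit reward, so a hard instance must hide its optimum from an observer of every served trip. Third, the learner may react to the current state while the benchmark may not, so a lower bound must prevent the learner from earning its losses back. Our contributions are:

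1. **An Improved Algorithm:** For fixed $n$ and all nonnegative linear costs, our algorithm `CutBR` has regret $\widetilde O(\sqrt T)$ for $n\le4$. For $n\ge5$ it attains the bound of `LipBR` with $n$ replaced by $n-3$ (Theorem 5.1). On proportional instances it uses only the feedback of Jiang et al. (2026), which disproves their lower bound for every $n\ge2$.

2. **Localization to Balanced Cuts:** The dual prices of the repositioning problem change only where the net customer flow across some cut vanishes. These flows are monotone in the stock levels, which removes one dimension from the set that must be explored (Lemmas 4.2–4.4).

3. **A Matching Lower Bound:** In the ordered model with uniform lost-sales cost $l$ and repositioning cost $c$, where $l>c>0$, no algorithm improves these rates by more than a polylogarithmic factor (Theorem 5.4). For $n\ge5$ and large fleets, the hard instances have a known distribution of total demand and routing. Both bounds also cover fleets of $N$ indivisible vehicles, and they match in $N$.

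Overall, the regret exponent of the ordered model does grow with the network, but only from five locations onward:

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| `LipBR` guarantee | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 | 7/8 |
| Minimax exponent, ordered model | 1/2 | 1/2 | 1/2 | 2/3 | 3/4 | 4/5 |

Our lower bound for $n\ge5$ does not apply to the proportional subclass. Constants depend on $n$, and we make no claim of computational efficiency.

## 2 RELATED LITERATURE

**Network Inventory Management and Vehicle Sharing.** Benjaafar et al. (2022) study repositioning with known demand distributions. The closest works to ours are Jiang et al. (2026), from whom we take the costs, the benchmark and the modified cost, and Jiang et al. (2022). The latter prove an $O(n^{2.5}\sqrt T)$ bound under a condition relating lost-sales and repositioning costs, and extend their method to several rental subperiods. They also prove an $\widetilde O(T^{2/3})$ bound under network independence and an $\Omega(n\sqrt T)$ lower bound. They identify the "bump" functions of Lipschitz bandits as the obstacle to a stronger lower bound. We show that arrival order generates such bumps.

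**Lipschitz Bandits with Side Information.** Lipschitz bandits in dimension $p$ have regret $\widetilde\Theta(T^{\frac{p+1}{p+2}})$ (Kleinberg et al., 2008). Richer feedback allows chaining. Cesa-Bianchi et al. (2017) use it for scalar actions with one-sided feedback, and Eldowa et al. (2026) use it for tree-structured actions with multi-point feedback. Our estimator follows this idea and that of multilevel Monte Carlo (Giles, 2008), within successive elimination (Even-Dar et al., 2006). Koren et al. (2017) also use a tree to control movement costs. Our new steps are to chain dual prices and to count the cells in which they can change.

**Lower Bounds through Hidden Correlations.** Censored budget allocation with separable rewards admits square-root regret (Bachoc et al., 2025). For nonlinear rewards, Han et al. (2021) prove lower bounds using distributions that agree on low-order marginals. We use the simplest such device, a planted parity, with the change of measure of Auer et al. (2002). The work lies in embedding it into a minimum-cost flow objective so that it also binds state-dependent policies.

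## 3 MODEL

The fleet has total mass 1 and consists of $N\in\mathbb N\cup\{\infty\}$ vehicles. If $N=\infty$, inventory is divisible and the feasible set $\mathcal Y$ is the simplex $\Delta_{n-1}$. Otherwise $\mathcal Y=\Delta_{n-1}\cap(\mathbb Z/N)^n$.

### 3.1 Problem Setup

In period $t$, the operator observes $x_t\in\mathcal Y$ and repositions to $y_t\in\mathcal Y$. This costs $M(y_t-x_t)$, where for a zero-sum vector $z$,
$$M(z)=\min\Big\{\sum_{i,j}c_{ij}\varphi_{ij}:\ \varphi\ge0,\ \sum_i\varphi_{ij}-\sum_k\varphi_{jk}=z_j\ \ \forall j\Big\}.$$

A queue of mass $d_{t,i}\in[0,U]$ then arrives at location $i$. Let $Q_{t,ij}(u)$ be the mass of customers bound for $j$ among the first $u$ units of this queue. We assume that each $Q_{t,ij}$ is nonnegative and nondecreasing, that
$$\sum_jQ_{t,ij}(u)=\min\{u,d_{t,i}\},$$
and that the arrays $Q_t$ are i.i.d. over time. Dependence across locations is arbitrary. If $N<\infty$, each customer has mass $1/N$ and one destination. A vehicle makes at most one trip per period.

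Dropping the time index, define
$$\Gamma_i(u)=\sum_jQ_{ij}(u)(e_i-e_j),\qquad R_i(u)=\sum_jl_{ij}Q_{ij}(u),$$
where $l_{ij}$ is the unit lost-sales cost. For $y\ge0$, the *net outflow* is $G(y)=\sum_i\Gamma_i(y_i)$, and the value of served trips is $R(y)=\sum_iR_i(y_i)$. The next state is
$$x_{t+1}=y_t-G_t(y_t),$$
and the lost-sales cost is $R_t(d_t)-R_t(y_t)$. The costs $c_{ij},l_{ij}\ge0$ are known, with maxima $\bar c$ and $\bar l$.

**Feedback.** The learner sees the *trip log*: each function $Q_{t,ij}$ restricted to $[0,y_{t,i}]$.

**The Proportional Case.** The routing matrix of total demand is $P_{t,ij}=Q_{t,ij}(d_{t,i})/d_{t,i}$, with an identity row if $d_{t,i}=0$. The model of Jiang et al. (2026) is the case $N=\infty$ and $Q_{t,ij}(u)=P_{t,ij}\min\{u,d_{t,i}\}$. There the log can be computed from their feedback, namely $\min(y_t,d_t)$ and $P_t$. With indivisible vehicles, proportionality would force all customers in a queue to share one destination.

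### 3.2 Performance Metric

**Modified Costs.** No policy affects $R_t(d_t)$. We subtract it and work with $\widetilde C_t=M(y_t-x_t)-R_t(y_t)$.

**Regret Definition.** The base-stock policy $S$ sets $y_t=S$ in every period. The learner may be randomized and may use its entire history. Its regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\widetilde C_t^{\mathtt{ALG}}-\min_{S\in\mathcal Y}\mathbb E\sum_{t=1}^T\widetilde C_t^{S}.$$

## 4 ALGORITHM DESIGN

To reach accuracy $\varepsilon$, a Lipschitz bandit spends about $\varepsilon^{-2}$ periods in each of $\varepsilon^{-(n-1)}$ cells. We reduce both factors. The log at $y$ determines $G(z)$ and $R(z)$ for every $z\le y$, so differences between nearby levels can be estimated with small variance. Moreover, a cell needs refinement only if the dual prices change inside it.

### 4.1 Pseudoregret

Define the loss $\lambda(S)=\mathbb E[M(G(S))-R(S)]$, its minimum $\lambda^*$ over $\mathcal Y$, and
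$$\mathrm{PseudoRegret}(T)=\mathbb E\sum_{t=1}^T\widetilde C_t-T\lambda^*.$$

**Lemma 4.1.**

(a) *We have $-\bar l\le\lambda\le\bar c$, and $\lambda$ is $(\bar c+\bar l)$-Lipschitz in $\ell_1$.*

(b) *From every initial state, $|\mathbb E\sum_{t\le T}\widetilde C_t^S-T\lambda(S)|\le\bar c$. Hence regret and pseudoregret differ by at most $\bar c$.*

(c) *Every algorithm satisfies*
$$\mathrm{PseudoRegret}(T)\le\mathbb E\sum_{t\le T}(\lambda(y_t)-\lambda^*)+\frac{\bar c}2\,\mathbb E\sum_{t<T}\|y_{t+1}-y_t\|_1+\bar c.$$

Parts (a) and (b) are the properties on which the Lipschitz-bandit approach rests.

### 4.2 Key Structural Inequalities

By linear programming duality, $M(z)=\max\{\pi^\top z:\pi_j-\pi_i\le c_{ij}\ \forall i,j\}$. Fix a measurable choice of maximizer $\pi(z)$ with $\pi(0)=0$. A *cut* is a nonempty proper subset $A\subset[n]$, and we write $z(A)=\sum_{i\in A}z_i$. A maximum over an empty set is 0.

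**Lemma 4.2 (Price Changes).** *For zero-sum vectors $z,z',w$,*
$$|(\pi(z')-\pi(z))^\top w|\le2\bar c\,\max\{|w(A)|:\ A\text{ a cut with }z(A)\le0\le z'(A)\}.$$

Let $h_{A,i}(u)$ be the sum of $Q_{ij}(u)$ over all $j$ on the opposite side of the cut from $i$. This function is nondecreasing and 1-Lipschitz. The net flow across the cut is
$$g_A(y):=G(y)(A)=\sum_{i\in A}h_{A,i}(y_i)-\sum_{i\notin A}h_{A,i}(y_i).\tag{1}$$

**Cubes and Probes.** Put $\delta_0=2$ if $N=\infty$. Otherwise let $\delta_0$ be the number in $(1,2]$ of the form $2^j/N$. Level $k$ partitions the root cube $[0,\delta_0)^n$ into half-open cubes of side $\delta_k=2^{-k}\delta_0$. A cube $B$ has side $\delta_B$ and lower corner $a^B$.

Fix a finite set $\mathcal S\subseteq\mathcal Y$ of *active* base-stock levels, and call $B$ *occupied* if it meets $\mathcal S$. The $i$-th *probe* of an occupied cube is an active point of $B$ with the largest $i$-th coordinate. Denote this coordinate by $b_i^B$.

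Let $\pi^B=\pi(G(a^B))$. For an active $S$, put $X_{B,i}(S)=-R_i(S_i)$ if $B$ is the root. If $B\ni S$ has parent $B^-$, put
$$X_{B,i}(S)=(\pi^B-\pi^{B^-})^\top\Big(\tfrac1nG(a^B)+\Gamma_i(S_i)-\Gamma_i(a_i^B)\Big).$$
The flow that $B$ adds across nearly balanced cuts is measured by
$$V_{B,i}=\max_{A:\ |g_A(a^B)|\le n\delta_B}\big(h_{A,i}(b_i^B)-h_{A,i}(a_i^B)\big)\in[0,\delta_B],\qquad V_B=\sum_iV_{B,i}.$$

The $i$-th probe dominates $a^B$ and $a^{B^-}$ coordinatewise. One play of it therefore reveals $V_{B,i}$, and it reveals $X_{B,i}(S)$ for *every* active $S\in B$.

**Lemma 4.3 (Price Chaining).** *The following hold for every realization of $Q$ and every active $S\in B$.*

(a) *With $B'$ ranging over $B$ and its ancestors,*
$$\Big|M(G(S))-R(S)-\sum_{B'}\sum_iX_{B',i}(S)\Big|\le2\bar cV_B.$$

(b) *If $B'$ is the child of $B$ containing $S$, then $|X_{B',i}(S)|\le4\bar cV_B$ for all $i$.*

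**Lemma 4.4 (Counting Balanced Cubes).** *For every realization of $Q$, the sum of $V_B$ over the occupied cubes of level $k$ is at most $C_n\delta_k^{3-n}$.*

Here and below, $C_n$ denotes constants depending only on $n$. Using only $V_B\le n\delta_k$ would give order $\delta_k^{2-n}$, so Lemma 4.4 saves one dimension.

### 4.3 CutBR Algorithm

Set $\gamma=\log(4T^2(T+1)^n)$, $\Lambda=6n\gamma$ and $H=n(\bar l+9\bar c)$. For an accuracy $\varepsilon\le1$, define
$$L=\min\{k:\delta_k\le\max(\varepsilon,1/N)\},\qquad Z=\sum_{k<L}\delta_k^{\frac{4-n}3},\qquad\eta_k=\frac\varepsilon Z\,\delta_k^{\frac{4-n}3}.$$
Then $L\ge1$ and $\sum_{k<L}\eta_k=\varepsilon$.

**Algorithm 1** `CutBR`: Cut-Based Repositioning (stopped after $T$ periods)

1. Let $\mathcal S$ contain one point of $\mathcal Y$ from each cell of the grid of mesh $1/T$ that meets $\mathcal Y$.
2. For phases $r=1,2,\dots$, with $\varepsilon=\varepsilon_r=2^{-r}$:
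   - Call Visit(root, $\lceil2\Lambda/\varepsilon^2\rceil$).
   - For $S\in\mathcal S$, let $\hat\lambda(S)=\sum_B\sum_i\hat X_{B,i}(S)$, summing over the cubes $B\ni S$ visited in this phase.
   - Delete every $S$ with $\hat\lambda(S)>\min_{\mathcal S}\hat\lambda+2H\varepsilon$.

**Procedure** Visit($B,s$), for $B$ of level $k$

1. For each $i$, play the $i$-th probe for $s$ periods. Record the sample means $\hat V_{B,i}$ and $\hat X_{B,i}(S)$ for all $S\in\mathcal S\cap B$.
2. Let $\hat v_B=\sum_i\hat V_{B,i}$. If $k<L$ and $\hat v_B>\varepsilon$, *split* $B$: call Visit($B'$, $\lceil\Lambda\delta_k\hat v_B/\eta_k^2\rceil$) for each occupied child $B'$.

**Lemma 4.5 (Accuracy and Phase Length).** *With probability at least $1-1/T$, both of the following hold.*

(a) *In every completed phase, $|\hat\lambda(S)-\lambda(S)|\le H\varepsilon$ for all active $S$.*

(b) *Every phase occupies at most $C_n\gamma(1+Z^3)/\varepsilon^2$ of the $T$ periods.*

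Lemmas 4.1–4.4 are proved in Appendix A, and Lemma 4.5 in Appendix B.

## 5 REGRET ANALYSIS

### 5.1 Regret Upper Bound

**Theorem 5.1.** *For every $n\ge2$, $N\le\infty$, $T\ge3$ and every instance of Section 3, `CutBR` satisfies*
$$\mathrm{Regret}(T)\le C_n(\bar c+\bar l)\cdot\begin{cases}\sqrt{T\log T},&n\le3,\\[2pt] \sqrt T\log^2T,&n=4,\\[2pt] \min\big\{N^{\frac{n-4}2}\sqrt{T\log T},\ T^{\frac{n-3}{n-2}}(\log T)^{\frac1{n-2}}\big\},&n\ge5.\end{cases}$$

*Proof Sketch.* A phase of accuracy $\varepsilon$ plays only levels within $O(\varepsilon)$ of the best grid point. The depth-first order keeps its movement cost at $O(\varepsilon)$ per period as well. For $n\ge5$ and $N=\infty$, the phase lasts $O(\varepsilon^{-(n-2)}\log T)$ periods. Balancing against $T$ gives the result. The full proof is in Appendix C.

**Corollary 5.2.** *In the proportional model with feedback $(\min(y_t,d_t),P_t)$, for fixed $n\ge2$ and bounded costs, the minimax regret is $o(T^{\frac n{n+1}})$. Thus Theorem 5.3 of Jiang et al. (2026) does not hold.*

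This follows because their feedback determines the trip log on proportional instances.

*Remark 5.3.* Their argument fails in the proof of their Lemma D.2. In an upper bound, its last step replaces $\mathbb 1\{|y_i-\theta_i|\le\gamma r\}$ by the smaller quantity $\mathbb 1\{\|y-\theta\|_1\le\gamma r\}$, in their notation. In their instances, a location can be learned whatever the stock elsewhere. Their upper bound is unaffected.

### 5.2 Regret Lower Bound

**Theorem 5.4.** *Fix $n\ge2$, $U\ge2$ and uniform costs $c_{ij}\equiv c$, $l_{ij}\equiv l$ with $l>c>0$. There are $c_0>0$ and $T_0$, depending only on $n,c,l$, with the following property. For every $N\le\infty$, $T\ge T_0$, initial state and algorithm, some instance of Section 3 has*
$$\mathrm{Regret}(T)\ge c_0\cdot\begin{cases}\sqrt T,&n\le4,\\[2pt] \min\big\{N^{\frac{n-4}2}\sqrt T,\ T^{\frac{n-3}{n-2}}\big\},&n\ge5.\end{cases}$$
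*If $n\ge5$ and $N$ exceeds a constant depending on $n$, this holds even if the learner knows the law of $(d_t,P_t)$ and observes $(d_t,P_t)$ uncensored after each period.*

To prove the lower bound, we use a hub and $n-1$ spokes. Each queue consists of groups of mass $\delta$, and fair coins decide which groups travel one way and which make round trips. On an $(n-2)$-dimensional grid of base-stock levels, the hub's expected inflow equals its expected outflow. At each grid point, the hub needs a refill exactly when $n$ particular coins, one per location, all fall against it. Other demand scenarios make all grid points equally good and leave no advantage to state-dependent policies.

We then bias the parity of the $n$ coins at one grid point $\theta$ by $\alpha$. This lowers the loss at $\theta$ by order $\alpha\delta$. The bias is visible only if all $n$ coins appear in the log. Since the fleet is fixed, this requires playing within $O(\delta)$ of $\theta$. Finding $\theta$ therefore takes order $\delta^{-(n-2)}/\alpha^2$ periods, which gives regret of order $\delta^{-(n-4)/2}\sqrt T$. The full proof is in Appendix D.

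*Remark 5.5.* The hard queues are almost proportional. In those containing one-way trips, the one-way mass in a prefix of length $u$ is within $4\delta$ of $u/2$. When $T\ge N^{n-2}$, this deviation is at most four customers.

*Remark 5.6.* Censoring is essential. Suppose whole queues were revealed, and play the empirical minimizer over the initial set $\mathcal S$, updated at powers of two. Hoeffding's inequality and Lemma 4.1 then give regret $O(\sqrt{T\log T})$ for every fixed $n$.

## 6 CONCLUSION

Under first-come-first-served demand with ordered trip logs, the Lipschitz-bandit exponent for $n\ge4$ can be improved by exactly three locations. Two come from observing the outcome of every smaller stock level, and one comes from the monotonicity of flows across cuts. What remains is the cost of learning correlations in arrival order. We leave open the exact logarithmic factors, the dependence of the constants on $n$, and the optimal rate in the ordered model when only unordered trip counts are recorded.

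# Supplementary Materials

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 4.1

The function $M$ is subadditive and satisfies $0\le M(z)\le\frac{\bar c}2\|z\|_1$. Hence it is $\frac{\bar c}2$-Lipschitz. Also $G$ is 2-Lipschitz and $R$ is $\bar l$-Lipschitz in $\ell_1$, both vanish at 0, and $R\ge0$. This proves (a).

For every policy,
$$y_{t+1}-x_{t+1}=G_t(y_t)+(y_{t+1}-y_t).\tag{A.1}$$
The expected total cost of base-stock level $S$ is therefore $T\lambda(S)+M(S-x_1)-\mathbb EM(G(S))$. Both $M$ terms lie in $[0,\bar c]$, which proves (b). For (c), apply subadditivity to (A.1) and use that $y_t$ is independent of $Q_t$. □

### A.2 Proof of Lemma 4.2

We use a level-set argument familiar from discrete convex analysis (Murota, 2003). Write $\pi=\pi(z)$, $\pi'=\pi(z')$ and $v=\pi'-\pi$. Dual feasibility gives $\max v-\min v\le2\bar c$.

For $\min v\le s<\max v$, the set $A_s=\{j:v_j>s\}$ is a cut. If $j\in A_s$ and $i\notin A_s$, then $v_j>v_i$, so
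$$\pi_j-\pi_i<\pi'_j-\pi'_i\le c_{ij},\qquad\pi'_i-\pi'_j<\pi_i-\pi_j\le c_{ji}.$$
Thus $\pi+\tau\mathbb 1_{A_s}$ and $\pi'-\tau\mathbb 1_{A_s}$ are dual feasible for small $\tau>0$. Optimality of $\pi$ and $\pi'$ gives $z(A_s)\le0\le z'(A_s)$. Since $w$ sums to zero,
$$v^\top w=\int_{\min v}^{\max v}w(A_s)\,ds,$$
and the claim follows. □

### A.3 Proof of Lemma 4.3

Write $\omega_{A,i}=h_{A,i}(b_i^B)-h_{A,i}(a_i^B)$. Suppose that $a^B\le z\le b^B$ and $g_A(a^B)\le0\le g_A(z)$. By (1), both $|g_A(a^B)|$ and $|g_A(z)|$ are at most
$$g_A(z)-g_A(a^B)\le\sum_i\omega_{A,i}\le n\delta_B.$$
So $A$ takes part in the maximum defining each $V_{B,i}$, and
$$\omega_{A,i}\le V_{B,i},\qquad|g_A(z)|\le V_B.\tag{A.2}$$

(a) For a non-root cube $B'$, the sum $\sum_iX_{B',i}(S)$ is the inner product of $G(S)$ with the price change from the parent to $B'$. The root price is $\pi(0)=0$. The double sum therefore telescopes to $(\pi^B)^\top G(S)-R(S)$, and the error equals $(\pi(G(S))-\pi^B)^\top G(S)$. Apply Lemma 4.2, and then (A.2) with $z=S$.

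(b) We have $a^B\le a^{B'}\le S\le b^B$. Let $w=\frac1nG(a^{B'})+\Gamma_i(S_i)-\Gamma_i(a_i^{B'})$. For each cut with $g_A(a^B)\le0\le g_A(a^{B'})$, (A.2) gives
$$|w(A)|\le V_B/n+\omega_{A,i}\le2V_B.$$
Apply Lemma 4.2. □

### A.4 Proof of Lemma 4.4

Write $\delta=\delta_k$. Complementing a cut changes neither $|g_A|$ nor $h_{A,i}$. It therefore suffices to fix $i$ and a cut $A\ni i$, and to bound
$$\sum_B\mathbb 1\{|g_A(a^B)|\le n\delta\}\big(h_{A,i}(a_i^B+\delta)-h_{A,i}(a_i^B)\big).\tag{A.3}$$

Choose $j\notin A$. Group the occupied cubes by the coordinates $(a_p^B)_{p\ne i,j}$ and the total $\sum_pa_p^B$. Each coordinate takes at most $1+1/\delta\le3/\delta$ values. The total is a multiple of $\delta$ in $(1-n\delta,1]$, so it takes at most $n$ values. Hence there are at most $n(3/\delta)^{n-2}$ groups.

Within one group, list the corners with $|g_A|\le n\delta$ as $a^1,\dots,a^m$, in increasing order of the $i$-th coordinate. Their $j$-th coordinates decrease. By (1),
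$$g_A(a^{s+1})-g_A(a^s)\ge h_{A,i}(a_i^s+\delta)-h_{A,i}(a_i^s).$$
So the first $m-1$ cubes contribute at most $g_A(a^m)-g_A(a^1)\le2n\delta$ to (A.3), and the last contributes at most $\delta$. Thus (A.3) is at most $n(2n+1)3^{n-2}\delta^{3-n}$. Summing over $i$ and $A$ completes the proof. □

## B Proof of the Concentration Bound

*Proof of Lemma 4.5.* We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $|\zeta|\le b$ and $\mathbb E\zeta^2\le\sigma^2$, then with probability at least $1-2e^{-\gamma}$, the mean of $s$ independent copies of $\zeta$ differs from $\mathbb E\zeta$ by at most
$$\sqrt{2\sigma^2\gamma/s}+2b\gamma/s.\tag{B.1}$$

Call the $s$ consecutive plays of one probe a *run*. Its length and the functions it averages are fixed before it starts, so its samples are conditionally i.i.d. At most $T$ runs start within the horizon, and each computes at most $2(T+1)^n$ means. With probability at least $1-1/T$, (B.1) therefore holds for all completed runs. We work on this event. Let $v_B=\mathbb EV_B$, computed for a fresh $Q$ with the current active set held fixed.

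**Step 1: The splitting test.** Every call Visit($B,s$) satisfies
$$s\ge\Lambda\delta_B/\varepsilon.\tag{B.2}$$
For the root this follows from $\delta_0\le2$. For other cubes it follows because the parent, of level $k$, has $\hat v_{B^-}>\varepsilon\ge\eta_k$.

Since $0\le V_{B,i}\le\delta_B$, (B.1) and the AM–GM inequality give
$$|\hat V_{B,i}-\mathbb EV_{B,i}|\le\tfrac12\mathbb EV_{B,i}+3\delta_B\gamma/s.$$
Summing over $i$ and using (B.2), we get $|\hat v_B-v_B|\le(v_B+\varepsilon)/2$. Consequently,
$$\hat v_B\le\varepsilon\ \Rightarrow\ v_B\le3\varepsilon,\qquad\quad\hat v_B>\varepsilon\ \Rightarrow\ v_B/3\le\hat v_B\le3v_B.\tag{B.3}$$

**Step 2: Estimation error.** At the root, $|X_{B,i}|\le\bar l$, so each estimate errs by at most $\bar l\varepsilon$. Now let $B'$ be a child of a split cube $B$ of level $k$. Lemma 4.3(b) and (B.3) give
$$|X_{B',i}(S)|\le4\bar cn\delta_k,\qquad\mathbb EX_{B',i}(S)^2\le48\bar c^2n\delta_k\hat v_B.$$
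Since $s\ge6n\gamma\delta_k\hat v_B/\eta_k^2$, the error (B.1) is at most $4\bar c\eta_k+\frac43\bar c\eta_k^2/\hat v_B\le6\bar c\eta_k$. The estimation errors in $\hat\lambda(S)$ thus total at most $n(\bar l+6\bar c)\varepsilon$.

**Step 3: Truncation error.** Let $B$ be the deepest visited cube containing $S$ in a completed phase. There are three cases.

- If its level is below $L$, then $v_B\le3\varepsilon$ by (B.3).
- If its level is $L$ and $\delta_L\le\varepsilon$, then $v_B\le n\varepsilon$.
- Otherwise $\delta_L=1/N$. The corner is then the only feasible point of $B$, so $v_B=0$.

By Lemma 4.3(a), the bias is at most $2\bar cv_B\le3n\bar c\varepsilon$. Together with Step 2, this proves (a).

**Step 4: Phase length.** For $k<L$ we have $\delta_k>\varepsilon$, so rounding up at most doubles the sample sizes. By (B.3) and Lemma 4.4, the children of level-$k$ cubes use at most
$$2^{n+1}n\Lambda\,\frac{\delta_k}{\eta_k^2}\sum_B3v_B\le C_n\gamma\,\frac{\delta_k^{4-n}}{\eta_k^2}$$
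periods. Finally, $\sum_{k<L}\delta_k^{4-n}/\eta_k^2=Z^3/\varepsilon^2$, and the root uses at most $C_n\gamma/\varepsilon^2$ periods. This proves (b). □

## C Proof of Regret Upper Bound

*Proof of Theorem 5.1.* We bound the right side of Lemma 4.1(c). Let $S^\circ$ minimize $\lambda$ over the initial active set. By Lemma 4.1(a), $T(\lambda(S^\circ)-\lambda^*)\le n(\bar c+\bar l)$. The failure event of Lemma 4.5 contributes at most $2\bar c+\bar l$. We work on its complement.

**Step 1: Active levels are nearly optimal.** By Lemma 4.5(a), $S^\circ$ is never deleted, and every survivor of phase $r$ has loss at most $\lambda(S^\circ)+4H\varepsilon_r$. So every level played in phase $r$ has loss at most $\lambda(S^\circ)+8H\varepsilon_r$. For $r=1$ this follows from Lemma 4.1(a).

**Step 2: Movement.** Consider a walk that starts and ends each phase at the root corner 0. For each visited cube $B$, it moves from the parent's corner to $a^B$, goes to each probe and back, handles the children, and returns. The successive probes of the algorithm form a subsequence of this walk.

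Cube $B$ accounts for $\ell_1$ length at most $(2n+2n^2)\delta_B$. By (B.2), this is at most $\varepsilon_r\cdot ns$, where $ns$ is the number of periods assigned to the probes of $B$. The horizon interrupts the probes of at most one cube. If phase $r$ occupies $\tau_r$ periods, we conclude that
$$\sum_{t<T}\|y_{t+1}-y_t\|_1\le\sum_r\varepsilon_r\tau_r+C_n.$$

**Step 3: Summation.** It remains to bound $\sum_r\varepsilon_r\tau_r$. Summing the series that defines $Z$ gives $1+Z^3\le C_n\Phi(\varepsilon)$, where
$$\Phi(\varepsilon)=\begin{cases}1,&n\le3,\\ \log^3(4/\varepsilon),&n=4,\\ \min\{N,1/\varepsilon\}^{n-4},&n\ge5.\end{cases}$$
Fix $\varepsilon\in(0,1]$ and apply Lemma 4.5(b) to the phases with $\varepsilon_r\ge\varepsilon$. Since $\Phi$ is nonincreasing,
$$\sum_r\varepsilon_r\tau_r\le\varepsilon T+C_n\gamma\,\Phi(\varepsilon)/\varepsilon.$$

For $n\le3$, take $\varepsilon=\sqrt{\log T/T}$. For $n=4$, take $\varepsilon=\log^2T/\sqrt T$. For $n\ge5$, take the smaller of $\sqrt{N^{n-4}\log T/T}$ and $(\log T/T)^{1/(n-2)}$. In each case the sum is at most $C_n\varepsilon T$, and this is trivially true if the chosen $\varepsilon$ exceeds 1. Lemma 4.1(b) converts the result into a regret bound. □

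## D Proof of Regret Lower Bound

*Proof of Theorem 5.4.* Rescale so that $c=1<l$. Then $M(z)=\sum_jz_j^+$. By Lemma 4.1(b), it suffices to bound the pseudoregret.

**The square-root bound.** This case is a standard two-point argument. In each period, exactly one of locations 1 and 2 has demand 1, made of round trips, and there is no other demand. Location 1 is chosen with probability $\frac12\pm\alpha$, where $\alpha=1/(8\sqrt T)$.

Since $M\ge0$, the two pseudoregrets are at least $2l\alpha\sum_t\mathbb E_+(1-y_{t,1})$ and $2l\alpha\sum_t\mathbb E_-y_{t,1}$. The KL divergence between the histories is at most $16\alpha^2T=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. The pseudoregrets therefore sum to at least $l\alpha T=l\sqrt T/8$.

This settles $n\le4$, and also $n\ge5$ when $N$ is bounded by a constant. From now on, let $n\ge5$ and assume that
$$m:=\min\{N,T^{1/(n-2)}\}$$
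exceeds a sufficiently large constant depending on $n$. Put $\delta=1/m$ if $N=\infty$, and $\delta=\lceil N/m\rceil/N$ otherwise. Then $1/m\le\delta\le2/m$.

**Hard instance family.** Location $n$ is the *hub*, and the others are *spokes*. One-way customers travel from a spoke to the hub, or from the hub to location 1. All other customers make round trips.

Let $k_n$ be the largest integer for which $w:=1-2(2k_n+n-2)\delta$ is nonnegative. Put
$$q=k_n+n-2,\qquad\beta=w+2k_n\delta=1-2q\delta,\qquad\kappa=\lceil1/(2\delta)\rceil.$$
For small $\delta$ we have $0\le w<4\delta$, $1\le k_n\le\kappa$ and $1/(5\delta)\le q\le1/\delta$.

In a *busy* period, each queue has $2\kappa+2$ consecutive slots of mass $\delta$. At the hub, the slots are preceded by round trips of mass $w$. For $k=1,\dots,\kappa$, slots $2k-1$ and $2k+2$ at location $i$ form a pair controlled by a bit $\xi_{i,k}$:

- If $\xi_{i,k}=1$, the earlier slot travels one way and the later slot makes round trips.
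- If $\xi_{i,k}=0$, the roles are reversed.

The unpaired slots $2$ and $2\kappa+1$ make round trips. Every queue has mass in $[1,2)$, so all vehicles are rented and $R(y)=l$.

Let $\rho=(l-1)/(l+2)$. A period is busy with probability $\rho$. Otherwise it contains only round trips and has one of the following types, where $D(y)=\sum_{i<n}(2\delta-y_i)^+$.

| Probability | Demand | Mass served at $y$ |
|---|---|---|
| $\rho/(2l)$ | $1$ at locations $2,\dots,n-1$; $0$ elsewhere | $\sum_{i=2}^{n-1}y_i$ |
| $\rho/(2l)$ | $1$ at each spoke; $\beta$ at the hub | $1-(y_n-\beta)^+$ |
| $(1+\rho)/l$ | $2\delta$ at each spoke; $\beta$ at the hub | $\beta+2(n-1)\delta-(\beta-y_n)^+-D(y)$ |

The four probabilities sum to 1. The candidate optima are
$$\Theta=\Big\{(2k_1\delta,\dots,2k_{n-1}\delta,\beta):\ k_i\in\mathbb Z,\ k_i\ge2,\ \sum_{i<n}k_i=q\Big\},\qquad|\Theta|=\binom{q-n}{n-2}.$$
If $N<\infty$, all masses above are multiples of $1/N$. So the queues are admissible and $\Theta\subseteq\mathcal Y$.

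In instance 0, the bits are independent and fair. In instance $\theta\in\Theta$, their law has density $1+\alpha\chi_\theta$ relative to the uniform law, where
$$\chi_\theta=(-1)^{\sum_{i=1}^n\xi_{i,k_i}}$$
and $\alpha\in(0,\frac12]$ is chosen below.

The pair $(d_t,P_t)$ is a function of the period type alone, and its law is the same in all these instances. We reveal the type after each period, which covers the last assertion of the theorem.

**A surrogate cost.** Let $f_i(u)$ be the one-way mass among the first $u$ units of the busy queue at $i$. In a busy period, the components of $G(y)$ are
$$G_1=f_1(y_1)-f_n(y_n),\qquad G_i=f_i(y_i)\ \ (1<i<n),\qquad G_n=f_n(y_n)-\sum_{i<n}f_i(y_i).$$
In other periods $G=0$. Define
$$\Psi(y)=\sum_{i=2}^{n-1}G_i(y)+\mathbb 1\{\text{busy}\}\big(\beta-y_n+G_n(y)\big)^+-(\beta-y_n)^+-R(y).$$
Let $\psi_0(y)$ and $\psi_\theta(y)$ be its means in instances 0 and $\theta$. Also define
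$$O_\theta=\{y\in\mathcal Y:\ y_i>\theta_i-2\delta\text{ for all }i\}.$$
The next three lemmas are proved at the end of this appendix.

**Lemma D.1 (Surrogate bound).** *Every trajectory satisfies $\sum_{t\le T}\widetilde C_t\ge\sum_{t\le T}\Psi_t(y_t)-3$. For $\theta\in\Theta$, we have $\Psi(\theta)=M(G(\theta))-R(\theta)$.*

**Lemma D.2 (Flat minimum).** *There is a number $\lambda_0$ such that $\psi_0\ge\lambda_0$ on $\mathcal Y$, with equality on $\Theta$.*

**Lemma D.3 (Hidden bump).** *For $\theta\in\Theta$ and $y\in\mathcal Y$,*
$$\psi_\theta(\theta)=\lambda_0-2^{-n}\rho\alpha\delta,\qquad\psi_\theta(y)\ge\lambda_0-\rho\alpha\delta\,\mathbb 1\{y\in O_\theta\}.$$
*The laws of one period's feedback at $y$ satisfy $\mathrm{KL}(\mathbb P_0^y\,\|\,\mathbb P_\theta^y)\le\alpha^2\mathbb 1\{y\in O_\theta\}$.*

**Change of measure.** Let $T_\theta$ count the periods with $y_t\in O_\theta$. In instance $\theta$, Lemma D.1 gives $\lambda^*\le\lambda(\theta)=\psi_\theta(\theta)$. Since $y_t$ is independent of $Q_t$, Lemmas D.1 and D.3 yield
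$$\mathrm{PseudoRegret}_\theta(T)\ge\rho\alpha\delta\big(2^{-n}T-\mathbb E_\theta T_\theta\big)-3.\tag{D.1}$$

If $y\in O_\theta$, then $y_i-2(n-1)\delta<\theta_i<y_i+2\delta$ for every $i$, because both vectors sum to 1. This leaves at most $n$ values for each $k_i$. Each $y$ thus lies in at most $n^{n-1}$ of the sets $O_\theta$. With $K=|\Theta|/n^{n-1}$, some $\theta$ therefore has $\mathbb E_0T_\theta\le T/K$.

For this $\theta$, the chain rule and Lemma D.3 bound the KL divergence between the histories by $\alpha^2T/K$. Pinsker's inequality gives
$$\mathbb E_\theta T_\theta\le T/K+T\alpha\sqrt{T/K}.$$

Since $m$ is large, $K\ge2^{n+2}$ and $K\ge\delta^{-(n-2)}/C_n$. Also $K\le\delta^{-(n-2)}\le T$. We may therefore choose $\alpha=2^{-n-2}\sqrt{K/T}\le\frac12$. Then $\mathbb E_\theta T_\theta\le2^{-n-1}T$, and (D.1) becomes
$$\mathrm{PseudoRegret}_\theta(T)\ge2^{-2n-3}\rho\,\delta\sqrt{KT}-3\ \ge\ \frac{\rho}{C_n}\,m^{\frac{n-4}2}\sqrt T-3.$$
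Finally, $m^{\frac{n-4}2}\sqrt T=\min\{N^{\frac{n-4}2}\sqrt T,\ T^{\frac{n-3}{n-2}}\}$. The additive constants are absorbed for $T\ge T_0$. □

*Proof of Lemma D.1.* Let $W_t$ be the sum of the first two terms of $\Psi_t(y_t)$. The first term is at most 1. So is the second, because $\beta-y_{t,n}+G_{t,n}(y_t)=\beta-x_{t+1,n}$. Hence $W_t\le2$.

For $t<T$, put $z=y_{t+1}-x_{t+1}$. We have $M(z)\ge\sum_{i=2}^{n-1}z_i+z_n^+$ and
$$(\beta-x_{t+1,n})^+\le z_n^++(\beta-y_{t+1,n})^+.$$
Together with (A.1), these give
$$M(y_{t+1}-x_{t+1})\ge W_t-(\beta-y_{t+1,n})^++\sum_{i=2}^{n-1}(y_{t+1,i}-y_{t,i}).$$
Sum over $t<T$. The last term telescopes to at least $-1$. Using $W_T\le2$ and $M(y_1-x_1)\ge0$ proves the first claim.

Now let $\theta\in\Theta$. In a busy period, stock $\theta_i$ serves both slots of pairs $1,\dots,k_i-1$, the earlier slot of pair $k_i$, and no other paired slot. Hence, for all $i\le n$,
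$$f_i(\theta_i)=(k_i-1+\xi_{i,k_i})\delta.\tag{D.2}$$
Since $k_1\le q-2(n-2)\le k_n-1$, we get $G_1(\theta)\le0$. Also $G_i(\theta)\ge0$ for $1<i<n$. Thus $M(G(\theta))=\sum_{i=2}^{n-1}G_i(\theta)+G_n(\theta)^+$. As $\theta_n=\beta$, this is the second claim. In other periods the claim follows from $G=0$. □

*Proof of Lemma D.2.* Let $Y(y)=\beta-y_n+G_n(y)$ in a busy period. Averaging over the four types gives, up to a constant independent of $y$,
$$\psi_0(y)=\rho\sum_{i=2}^{n-1}\Big(\mathbb E_0f_i(y_i)-\frac{y_i}2\Big)+\rho\,\mathbb E_0Y(y)^++\frac\rho2(y_n-\beta)^++\rho(\beta-y_n)^++(1+\rho)D(y).\tag{D.3}$$

At a spoke, every slot that a stock $u\le1$ can reach, except slot 2, is one-way with probability $\frac12$. So $\mathbb E_0f_i(u)\ge(u-\delta)/2$, with equality for $u\ge2\delta$. The first sum in (D.3) is therefore minimized at every point of $\Theta$.

The last three terms of (D.3) vanish on $\Theta$. By (D.2),
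$$Y(\theta)=\delta\Big(\xi_{n,k_n}-\sum_{i<n}\xi_{i,k_i}\Big),\tag{D.4}$$
so $\mathbb E_0Y(\theta)^+=2^{-n}\delta$. It now suffices to show, for every $y$,
$$\mathbb E_0Y(y)^+\ge2^{-n}\delta-\tfrac12\big(|y_n-\beta|+D(y)\big),\tag{D.5}$$
because the last three terms of (D.3) are at least $\frac\rho2(|y_n-\beta|+D(y))$.

For $i<n$, put $u_i=\max\{y_i,2\delta\}$. Then $\sum_{i<n}u_i=2q\delta+\beta-y_n+D(y)$. Each $f_i$ is nondecreasing, and $u\mapsto u-f_n(u)$ is nondecreasing and 1-Lipschitz. Hence
$$Y(y)\ge f_n(\beta)-(y_n-\beta)^+-\sum_{i<n}f_i(u_i).$$

Choose $j_i\in\{1,\dots,\kappa\}$ with $(2j_i-1)\delta\le u_i\le(2j_i+1)\delta$. Stock $u_i$ serves all of the earlier slot of pair $j_i$ and none of its later slot. (The pairs are interleaved so that such a pair always exists.) Consequently,
$$\mathbb E_0[f_i(u_i)\mid\xi_{i,j_i}=0]=\frac{u_i-\delta}2-\frac\delta2=\frac{u_i}2-\delta.$$

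Let $E$ be the event that $\xi_{n,k_n}=1$ and $\xi_{i,j_i}=0$ for all $i<n$. It has probability $2^{-n}$, and
$$\mathbb E_0[Y(y)\mid E]\ge k_n\delta-(y_n-\beta)^+-\tfrac12\sum_{i<n}u_i+(n-1)\delta=\delta-\tfrac12\big(|y_n-\beta|+D(y)\big).$$
Since $\mathbb E_0Y^+\ge2^{-n}\,\mathbb E_0[Y\mid E]$, this proves (D.5). □

*Proof of Lemma D.3.* For every $y$,
$$\psi_\theta(y)-\psi_0(y)=\rho\alpha\,\mathbb E_0[\chi_\theta\Psi(y)\mid\text{busy}].\tag{D.6}$$

At $y=\theta$, each $f_i(\theta_i)$ depends on one bit and is uncorrelated with $\chi_\theta$. By (D.4), $Y(\theta)^+$ equals $\delta$ on an event of probability $2^{-n}$ on which $\chi_\theta=-1$, and it vanishes elsewhere. This gives the value of $\psi_\theta(\theta)$.

Next, suppose $y\notin O_\theta$, so that $y_i\le\theta_i-2\delta$ for some $i$. The earlier slot of pair $k_i$ starts at position $\theta_i-2\delta$. Hence neither the feedback nor $\Psi(y)$ depends on $\xi_{i,k_i}$. The period type and the remaining bits have the same joint law in instances 0 and $\theta$. The divergence is therefore zero, and $\psi_\theta(y)=\psi_0(y)\ge\lambda_0$.

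Finally, let $y\in O_\theta$. Flipping $\xi_{n,k_n}$ changes the sign of $\chi_\theta$ and changes $\Psi(y)$ by at most $\delta$. So (D.6) has absolute value at most $\rho\alpha\delta$. By data processing, the divergence of the feedback is at most that of the bits, which is $-\frac12\log(1-\alpha^2)\le\alpha^2$. □
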